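# APPROXIMATING THE VALUE-AT-RISK OF A MAXIMUM OVER THE VERTICES OF A 0-1 POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a 0-1 polytope $X\subseteq\mathbb R^n$, known through a linear optimization oracle, and a vector $\xi$ of independent random weights, we estimate the value-at-risk of $\max_{x\in X}\xi'x$ at a confidence level $\alpha$ that may be exponentially close to one. For project networks, Atamtürk and Gómez bound this quantity by the largest value-at-risk of a single vertex, which can be too small by an arbitrary factor. We determine the best approximation ratios for the quantity itself. For nonnegative weights with finite support and $\alpha\ge1/2$, we give a randomized $(1/2-\epsilon)$-approximation algorithm that is polynomial for each fixed $\epsilon$. For normal weights with nonnegative mean at every vertex and $\alpha\ge3/4$, we give a randomized $(1/\sqrt2-\epsilon)$-approximation algorithm that makes $O(\epsilon^{-3})$ oracle calls, regardless of $n$ and $\alpha$. It solves the continuous relaxation of Atamtürk and Gómez with sampled weights in place of the means, and rests on a reverse form of Gaussian concentration. Both constants are optimal in the oracle model: any larger constant requires $\exp(n^{\Omega(1)})$ calls, in the second case even for i.i.d. standard normal weights.

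**Keywords:** value-at-risk, PERT, rare events, linear optimization oracle, Gaussian isoperimetry, exponential tilting.

## 1. Introduction

For a polytope $X$ with vertex set $V_X\subseteq\{0,1\}^n$ and independent random weights $\xi=(\xi_1,\dots,\xi_n)$, let

$$D=\max_{x\in V_X}\xi'x.$$

Given a confidence level $\alpha=1-\delta<1$, we consider the problem of computing

$$q=\mathrm{VaR}_\alpha(D):=\max\{t:\Pr(D\ge t)\ge\delta\}.\tag{1}$$

The polytope is accessed through an oracle that returns a vertex maximizing a given linear function. A *$\rho$-approximation algorithm* returns a number in $[\rho q,q]$ with probability at least $3/4$. Plain simulation needs on the order of $1/\delta$ oracle calls. We seek algorithms that are polynomial in $n$ and $\log(1/\delta)$.

When $X$ is the path polytope of a project network, $D$ is the completion time. For normal durations with means $c$ and variances $d$, Atamtürk and Gómez (2017) estimate $q$ by

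$$\max_{x\in V_X}\mathrm{VaR}_\alpha(\xi'x)=\max_{x\in V_X}\;c'x+\beta\sqrt{d'x},\qquad\beta=\Phi^{-1}(\alpha).\tag{2}$$

Under a nonnegativity assumption, they show that linear optimization over $X$ suffices to approximate (2) with ratio $4/5$. The ratio is $1/2$ if another monotone concave function replaces the square root. However, (2) is only a lower bound on (1). In their experiments it falls short by 10% to 23% on average, depending on $\alpha$, and in general the gap is unbounded. We therefore ask what remains of their guarantees when the maximum and the value-at-risk are taken in the order of (1).

The answer is that linear optimization still gives a constant ratio. For nonnegative weights with finite support and $\alpha\ge1/2$, every constant below $1/2$ is attainable in polynomial time, and none above it is (Propositions 7 and 1). For normal weights with $c'x\ge0$ on $V_X$ and $\alpha\ge3/4$, the threshold is $1/\sqrt2$ (Propositions 6 and 2). The normal case rests on the bounds

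$$\frac{U}{\sqrt2}\le q\le U,\qquad U=\operatorname{med}\Big(\max_{x\in X}\;\xi'x+\beta\sqrt{d'x}\Big),\tag{3}$$

where $\operatorname{med}=\mathrm{VaR}_{1/2}$ is the median. The inner problem in (3) is the continuous relaxation of (2), with $c$ replaced by a sample of the weights.

**Connections to rare events and counting.** Evaluating the distribution of a project's completion time is #P-hard (Hagstrom 1988). Approximation schemes exist for structured problems of this kind, including longest paths with uniform lengths in networks of bounded treewidth (Ando 2019), two-terminal reliability (Feng and Guo 2023, Feng et al. 2026) and decomposable circuits (Meel and de Colnet 2024). They are far more accurate than our algorithms, but they need the network or the circuit. Deo and Murthy (2021) give black-box importance sampling for the value-at-risk, with guarantees that are asymptotic as $\delta\to0$ for a fixed instance. Padmanabhan et al. (2021) bound the tail of $D$ over all joint distributions with given marginals. Closest in spirit are Barvinok and Samorodnitsky (2007) and Hazan and Jaakkola (2012), who bound counts and partition functions by optimizing random linear functions. We know of no earlier constant ratio for (1) with arbitrary 0-1 polytopes and arbitrary nonnegative weights.

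**Connections to Gaussian inequalities.** Let $\sigma^2=\max_{x\in X}d'x$. For normal weights as above, the isoperimetric inequality (Borell 1975, Sudakov and Tsirel'son 1978) gives

$$\max\{\operatorname{med}D,\ \beta\sigma\}\le q\le\operatorname{med}D+\beta\sigma.$$

This yields the ratio $1/2$, the best we know from earlier results. Our improvement comes from a stronger lower bound on $q$, valid for any covariance matrix (Proposition 3). Its proof uses an argument of Nazarov (2003) on prisms over the facets of a polyhedron. For centered variables of equal variance, the key differential inequality follows from a known bound on the hazard rate of their maximum (see Chernozhukov et al. 2015).

Section 2 describes applications, and Section 3 proves the oracle lower bounds. Section 4 develops the inequalities behind the two ratios, and Section 5 turns them into algorithms. Section 6 concludes.

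## 2. Applications

**2.1. Project duration.** In a PERT network, $q$ is the due date that is met with confidence $\alpha$. One might hope to approximate it by combining a short simulation with the riskiest single path. The following example shows that this can fail by any factor.

*Example.* Consider $m\ge2$ stages in series, each consisting of $W$ parallel arcs. Every arc has duration 1 with probability $p$ and duration 0 otherwise, where $(1-p)^W=1-1/m$. Then $D$ is binomial with parameters $m$ and $1/m$. Thus $\mathbb ED=1$, and $q=m$ for $\delta=m^{-m}$. For large $W$ we have $mp<\delta$, so every single path has value-at-risk zero.

**2.2. Worst-case losses.** Let $V_X$ describe the sets of adverse events that can occur together, and let $\xi_i\ge0$ be the uncertain loss caused by event $i$. Then $q$ is the reserve that covers every admissible set of events with confidence $\alpha$. Our results apply whenever the worst set can be found for known losses, as with matroid, matching or precedence constraints.

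**2.3. Scan statistics.** A common test for a signal on an unknown path, tree or matching rejects the null hypothesis when $D$ is large (Addario-Berry et al. 2010). Under the null hypothesis the weights are i.i.d. standard normal, and $q$ is the critical value at significance level $\delta$.

## 3. Complexity

In this section we show that the constants $1/2$ and $1/\sqrt2$ cannot be improved. Both proofs add vertices that the oracle is unlikely to reveal. Lee et al. (2010) and Bruggmann and Zenklusen (2019) use this device for deterministic nonlinear objectives.

**Lemma 1.** *Fix $\alpha$ and the distribution of $\xi$. Let $V_0\subseteq\{0,1\}^n$ be fixed and $H\subseteq\{0,1\}^n$ be random, both nonempty. Let $q_0$ and $q_1$ be the values of (1) for the vertex sets $V_0$ and $V_0\cup H$. Suppose that $\Pr(\rho q_1>q_0)\ge2/3$ and that, for every fixed $w\in\mathbb R^n$,*

$$\Pr\Big(\max_{x\in H}w'x>\max_{x\in V_0}w'x\Big)\le\eta.\tag{4}$$

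*Then every $\rho$-approximation algorithm makes at least $1/(4\eta)$ oracle calls in the worst case.*

*Proof.* Fix an oracle for $V_0$, and let the oracle for $V_0\cup H$ give the same answer whenever that answer is optimal. Run the algorithm on both instances with the same random choices. The output exceeds $q_0$ with probability at most $1/4$ in the first run, and at least $\frac23\cdot\frac34$ in the second. Hence the runs differ with probability at least $1/4$. The queries of the first run are independent of $H$. If there are at most $Q$ of them, then by (4) the runs differ with probability at most $Q\eta$. □

### 3.1. Nonnegative weights

**Proposition 1.** *For every $\rho>1/2$, a $\rho$-approximation algorithm requires $2^{\Omega(n^{1/4})}$ oracle calls, even if the weights take values in $\{0,1\}$ and $\log_2(1/\delta)\le n^2$.*

*Proof.* Let $r$ be a large integer, $k=r^2$ and $m=18r^4$. Split $n=2m$ coordinates into sets $N_1,N_2$ of size $m$; other dimensions are handled by padding. The weights on $N_1$ equal 1. The weights on $N_2$ equal 1 with probability $p=2^{-m}$, and 0 otherwise. Let $\delta=p^k$.

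Identify 0-1 vectors with sets. Let $V_0$ consist of the sets $x$ such that

$$\big(|x\cap N_1|\le k+r\ \text{ and }\ |x\cap N_2|\le r\big)\qquad\text{or}\qquad|x\cap N_1|\le r.$$

Let $H=\{S_1\cup S_2\}$, where $S_j$ is a uniformly random $k$-subset of $N_j$. The probability that more than $k$ weights on $N_2$ equal 1 is at most $\binom m{k+1}p^{k+1}<\delta$, so $q_0\le k+2r$. All weights on $S_2$ equal 1 with probability $\delta$, so $q_1\ge2k$. Hence $\rho q_1>q_0$ for large $r$.

To prove (4) we may assume $w\ge0$, because $V_0$ is closed under taking subsets. Let $J_1$ contain the $k+r$ heaviest elements of $N_1$, and $J_2$ the $3r^3$ heaviest elements of $N_2$. For $j=1,2$,

$$\Pr(|S_j\cap J_j|\ge r)\le\binom kr\Big(\frac{3r^3}m\Big)^r\le(e/6)^r\le2^{-r}.$$

Suppose that both intersections have fewer than $r$ elements. Let $W$ be their total weight, let $i=|S_1\cap J_1|$, and let $a_j$ be the smallest weight in $J_j$. Then

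$$w(S_1\cup S_2)\le W+(k-i)a_1+ka_2.$$

The sets $J_1\cup(S_2\cap J_2)$ and $(S_1\cap J_1)\cup J_2$ belong to $V_0$. Their weights are at least $W+(k+r-i)a_1$ and $W+(3r^3-r)a_2$, respectively. The first is at least $w(S_1\cup S_2)$ if $a_1\ge ra_2$, and the second is otherwise. Thus (4) holds with $\eta=2^{1-r}$. □

### 3.2. Normal weights

We use two classical inequalities. Let $S$ be a sum of independent centered variables, each at most $a$ in absolute value, and let $\nu$ be its variance. Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) gives

$$\Pr\big(S>\sqrt{2\nu u}+au\big)\le e^{-u}\qquad(u>0).\tag{5}$$

Kolmogorov's converse (Ledoux and Talagrand 1991, Lemma 8.1) states that for every $\gamma>0$ there is a $\kappa>0$ such that, for $t>0$,

$$\Pr(S>t)\ge\exp\Big(-(1+\gamma)\frac{t^2}{2\nu}\Big)\qquad\text{if }0<\sqrt\nu\le\kappa t\text{ and }at\le\kappa\nu.\tag{6}$$

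**Proposition 2.** *For every $\rho>1/\sqrt2$, a $\rho$-approximation algorithm requires $2^{\Omega(\sqrt n)}$ oracle calls, even if the weights are i.i.d. standard normal and $\delta=2^{-\lceil\sqrt n\rceil}$.*

*Proof.* Fix a small $\epsilon\in(0,1/20)$ and let $n\to\infty$. Implied constants depend only on $\epsilon$. Put

$$L=\ln(1/\delta),\quad T=\sqrt{2\epsilon nL},\quad s=\lceil n^{2/3}\rceil,\quad M=\lfloor e^{L/\epsilon}\rfloor,\quad p=\epsilon+\epsilon^2-\epsilon^3.$$

Note that $T=\Theta(n^{3/4})$. Let $\mu$ be the distribution of $n$ independent Bernoulli($p$) variables.

*The visible vertices.* We claim that some $C\subseteq\{0,1\}^n$ has the following properties:

- its points have at most $(1+\epsilon)pn$ ones;
- $\ln|C|\le(1+6\epsilon+o(1))L$;
- it meets every halfspace of $\mu$-measure at least $\eta_0=e^{-(1+6\epsilon)L}$.

We choose $C$ at random, in the spirit of Dyer et al. (1992). Draw $\lceil2(n+1)^2/\eta_0\rceil$ points from $\mu$, and discard those with too many ones. A point is discarded with probability $e^{-\Omega(n)}\le\eta_0/2$. Hence a given halfspace of measure at least $\eta_0$ is missed with probability at most $e^{-(n+1)^2}$. Halfspaces have VC dimension $n+1$, so they cut out at most $2^{(n+1)^2}$ subsets of the cube. A union bound proves the claim.

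Let $V_0$ be the set of 0-1 vectors within Hamming distance $s$ of $C$.

*The hidden vertices.* Let $h$ have Bernoulli($\epsilon$) entries and let $u^1,\dots,u^M$ have Bernoulli($\epsilon^2$) entries, all independent. Let $H=\{x^1,\dots,x^M\}$, where $x^j$ is the coordinatewise maximum of $h$ and $u^j$. Each $x^j$ has distribution $\mu$.

*Step 1: (4) holds with $\eta=e^{-\Omega(\sqrt n)}$.* Fix $w$. Let $J$ contain the $s$ coordinates with largest $|w_i|$, and let $a=\min_{i\in J}|w_i|$. Let $v$ be $w$ with the coordinates in $J$ set to zero. Put

$$b=\|v\|_2,\qquad\bar v=p\sum_iv_i,\qquad t=(1+2\epsilon)\,b\sqrt{2\epsilon L}.$$

The conditional mean $\mathbb E(v'x^j\mid h)=\sum_iv_i\big(\epsilon^2+(1-\epsilon^2)h_i\big)$ does not depend on $j$. It has mean $\bar v$ and variance at most $\epsilon b^2$; apply (5) to it with $u=\epsilon^2L$. Given $h$, each $v'x^j$ has variance at most $\epsilon^2b^2$; apply (5) to it with $u=L/\epsilon+L$. Except with probability $e^{-\epsilon^2L}+e^{-L}$, we obtain

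$$v'x^j\le\bar v+t+O(aL)\qquad\text{for all }j.\tag{7}$$

Let $x_i^*=1$ if $w_i>0$, and $x^*_i=0$ otherwise. The coordinates of $x^j$ differ from those of $x^*$ independently, each with probability at least $\epsilon$. By Chernoff's bound, except with probability $Me^{-\epsilon s/8}$, every $x^j$ differs from $x^*$ in at least $\epsilon s/2$ coordinates of $J$. In that case

$$\sum_{i\in J}w_ix_i^j\le\sum_{i\in J}w_ix_i^*-\epsilon sa/2\qquad\text{for all }j.\tag{8}$$

Next we find $y\in C$ with

$$v'y\ge\bar v+t-O(an^{7/12}).\tag{9}$$

Under $\mu$, the variance of $v'x$ is $\nu=p(1-p)b^2\ge\epsilon(1-\epsilon)b^2$. Suppose first that $b>an^{1/3}$. Then $\sqrt\nu/t=O(n^{-1/4})$ and $at/\nu=O(n^{-1/12})$. Since $(1+2\epsilon)^2/(1-\epsilon)<1+6\epsilon$, inequality (6) shows that the halfspace $v'x\ge\bar v+t$ has measure at least $\eta_0$. It therefore meets $C$.

Suppose now that $b\le an^{1/3}$. By Chebyshev's inequality the set $\{x:v'x\ge\bar v-b\}$ has measure at least $3/4$, so it meets $C$. Moreover, $b+t=O(an^{7/12})$. This proves (9) in both cases.

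Replace the coordinates of $y$ in $J$ by those of $x^*$. The resulting point lies in $V_0$. By (7)–(9), its weight exceeds every $w'x^j$ by at least $a\big(\epsilon s/2-O(n^{7/12})\big)\ge0$.

*Step 2: $q_0\le\sqrt2(1+3\epsilon)T$.* Every point of $V_0$ is $y+z$, where $y\in C$ and $z\in\{0,\pm1\}^n$ has at most $s$ nonzero entries. There are at most $(2n+1)^s$ such $z$. By the Gaussian tail bound and a union bound, except with probability $2\delta/e<\delta$,

$$D\le\sqrt{2(1+\epsilon)pn\,(\ln|C|+L+1)}+\sqrt{2s\,(s\ln(2n+1)+L+1)}.$$

The first term is at most $(1+\epsilon)\sqrt{2+6\epsilon+o(1)}\;T$, and the second is $o(T)$.

*Step 3: $q_1\ge2(1-\epsilon)T$ with probability $1-o(1)$.* Write

$$\max_j\xi'x^j=\xi'h+Y,\qquad Y=\max_j\sum_{i:h_i=0}\xi_iu_i^j.$$

With probability $1-o(1)$, the pair $(h,\xi)$ satisfies

$$\sum_ih_i=(\epsilon+o(1))n,\quad\sum_{i:h_i=0}\xi_i^2=(1-\epsilon+o(1))n,\quad\Big|\sum_{i:h_i=0}\xi_i\Big|\le n^{2/3},\quad\|\xi\|_\infty\le\ln n.$$

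Given such a pair, the $M$ sums defining $Y$ are independent. Each has mean $o(T)$ and variance $\epsilon^2(1-\epsilon^2)(1-\epsilon+o(1))n$. By (6), each exceeds $(1-\epsilon)T$ with probability at least

$$\exp\Big(-\frac{(1+o(1))L}{\epsilon(1+\epsilon)}\Big).$$

This probability times $M$ tends to infinity, so $Y\ge(1-\epsilon)T$ with probability $1-o(1)$.

By Markov's inequality, with probability $1-o(1)$ the vectors $h,u^1,\dots,u^M$ are such that $\Pr_\xi(Y\ge(1-\epsilon)T)\ge1/2$ and $\sum_ih_i=(\epsilon+o(1))n$. Fix such vectors. Then $\xi'h$ is independent of $Y$, and

$$\Pr\big(\xi'h\ge(1-\epsilon)T\big)=e^{-((1-\epsilon)^2+o(1))L}\ge2\delta.$$

This proves Step 3. For small $\epsilon$ we have $2\rho(1-\epsilon)>\sqrt2(1+3\epsilon)$, and Lemma 1 completes the proof. □

*Remark 1.* For these weights, problem (2) asks for a vertex with the most ones, and one oracle call solves it. The difficulty of (1) is therefore not inherited from (2). Moreover, the lower bound is a fixed power of $1/\delta$, the cost of plain simulation.

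## 4. Approximation analysis

In this section we bound the value-at-risk by medians of modified problems, which are easy to estimate by sampling. Section 4.1 treats normal weights, and Section 4.2 treats bounded nonnegative weights.

### 4.1. Normal weights

Let $Z$ be a standard normal vector in $\mathbb R^n$. Write $\phi$ for the standard normal density on $\mathbb R$, $\bar\Phi=1-\Phi$, and $a_+=\max\{a,0\}$. The Gaussian isoperimetric inequality states that, for closed $K$ and $\tau\ge0$,

$$\Pr(Z\in K)\ge1/2\quad\Longrightarrow\quad\Pr(\operatorname{dist}(Z,K)\le\tau)\ge\Phi(\tau).\tag{10}$$

If $Y$ is a continuous function of $Z$, its support is an interval. Hence $\mathrm{VaR}_\alpha(Y)\le t$ if and only if $\Pr(Y\le t)\ge\alpha$. We use this fact without further comment.

By (10), moving each facet of a polyhedron outward by $\beta$ raises its probability from $1/2$ to at least $\Phi(\beta)$. The next lemma says how far the facets can be moved inward.

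**Lemma 2.** *Let $\theta_1,\dots,\theta_m$ be unit vectors and let $\beta>0$. If $\Pr(\theta_j'Z\le r_j\text{ for all }j)\ge\Phi(\beta)$, then $r_j\ge\beta$ for all $j$, and*

$$\Pr\Big(\theta_j'Z\le\sqrt{r_j^2-\beta^2}\ \text{ for all }j\Big)\ge\frac12.$$

*Proof.* The first claim follows from $\Phi(r_j)\ge\Phi(\beta)$. We may assume that the $\theta_j$ are distinct, by keeping the smallest $r_j$ in each direction. For $0\le u\le\beta$, define

$$s_j=\sqrt{r_j^2-\beta^2+u^2}\ge u,\qquad K_u=\{z:\theta_j'z\le s_j\text{ for all }j\},\qquad P(u)=\Pr(Z\notin K_u).$$

Let $u>0$. Let $F_j=\{z\in K_u:\theta_j'z=s_j\}$, and let $a_j$ be the $(n-1)$-dimensional integral of the density of $Z$ over $F_j$. The bounding hyperplanes are distinct, because the $\theta_j$ are distinct and all $s_j>0$. Hence $a_j$ depends continuously on $(s_1,\dots,s_m)$, and it is the partial derivative of $\Pr(Z\in K_u)$ with respect to $s_j$. Therefore

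$$\frac{dP}{du}=-u\sum_j\frac{a_j}{s_j}.\tag{11}$$

Consider the prisms $\{z+\tau\theta_j:z\in F_j,\ \tau>0\}$, which lie outside $K_u$. The point of $K_u$ nearest to $z+\tau\theta_j$ is $z$, so a point of a prism determines $\theta_j$. Thus the prisms are disjoint. The $j$th prism has probability

$$a_j\int_0^\infty e^{-s_j\tau-\tau^2/2}\,d\tau=\frac{a_j}{s_j}\psi(s_j),\qquad\psi(s):=\int_0^\infty e^{-y-y^2/(2s^2)}\,dy=\frac{s\bar\Phi(s)}{\phi(s)}.$$

The function $\psi$ is increasing and $s_j\ge u$. Using (11), we get

$$P(u)\ge\psi(u)\sum_j\frac{a_j}{s_j}=-\frac{\bar\Phi(u)}{\phi(u)}\,\frac{dP}{du}.$$

This says that $P(u)/\bar\Phi(u)$ is nondecreasing on $(0,\beta]$. Since $P(\beta)\le\bar\Phi(\beta)$, we have $P(u)\le\bar\Phi(u)\le1/2$ on this interval. The sets $K_u$ decrease to $K_0$ as $u\downarrow0$, so $P(0)\le1/2$. □

**Proposition 3.** *Let $\xi$ be normal with mean $c$ and any covariance matrix, let $V\subset\mathbb R^n$ be finite and nonempty, and let $\sigma_x^2$ be the variance of $\xi'x$. For $\alpha>1/2$ and $\beta=\Phi^{-1}(\alpha)$, put*

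$$Y_-=\max_{x\in V}\Big\{c'x+\sqrt{((\xi-c)'x)_+^2+\beta^2\sigma_x^2}\Big\},\qquad Y_+=\max_{x\in V}\{\xi'x+\beta\sigma_x\}.$$

*Then $q=\mathrm{VaR}_\alpha(\max_{x\in V}\xi'x)$ satisfies $\operatorname{med}Y_-\le q\le\operatorname{med}Y_+$.*

*Proof.* Write $\xi=c+AZ$, so that $\sigma_x=\|A'x\|$. Let $K$ be the set of values of $Z$ for which $Y_+\le\operatorname{med}Y_+$. Moving $Z$ by at most $\beta$ changes $\xi'x$ by at most $\beta\sigma_x$. Hence $\max_x\xi'x\le\operatorname{med}Y_+$ whenever $\operatorname{dist}(Z,K)\le\beta$, and (10) gives the upper bound.

For the lower bound, note that $\Pr(\xi'x\le q\text{ for all }x\in V)\ge\Phi(\beta)$. In particular, $c'x\le q$ if $\sigma_x=0$. Apply Lemma 2 to the remaining $x$, with $\theta_x=A'x/\sigma_x$ and $r_x=(q-c'x)/\sigma_x$. We find that $q-c'x\ge\beta\sigma_x$ for all $x$ and that, with probability at least $1/2$,

$$(\xi-c)'x\le\sqrt{(q-c'x)^2-\beta^2\sigma_x^2}\qquad\text{for all }x\in V.$$

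On this event $Y_-\le q$. □

Dropping the random term from $Y_-$ recovers the single-vertex bound (2). We now pass from the vertices to the whole polytope.

**Proposition 4.** *Let $X$ be a 0-1 polytope, and let the weights be independent and normal with means $c$ and variances $d$. If $c'x\ge0$ on $V_X$ and $\alpha>1/2$, then (3) holds.*

*Proof.* On 0-1 vectors we have $\sigma_x^2=d'x$, so $q\le\operatorname{med}Y_+\le U$.

With probability at least $1/2$ we have $Y_-\le q$. Since $c'x\ge0$, we also have $(\xi'x)_+\le c'x+((\xi-c)'x)_+$. On this event, the triangle inequality in $\mathbb R^2$ gives

$$(\xi'x)_+^2+\beta^2d'x\le q^2\tag{12}$$

at every vertex. The left side of (12) is convex in $x$, so (12) holds on all of $X$. By the Cauchy–Schwarz inequality, $\xi'x+\beta\sqrt{d'x}\le\sqrt2\,q$ on $X$. Hence $U\le\sqrt2\,q$. □

*Remark 2.* Both bounds in (3) are tight. If $X$ is a single point, then $q=U$. If $X$ is the convex hull of the $n$ unit vectors, the weights are standard normal and $\beta=\sqrt{2\ln n}$, then $U\sim2\beta$ and $q\sim\sqrt2\beta$. Relaxing $V_X$ to $X$ can cost a factor $5/4$ in (2), but the convexity in (12) shows that it adds nothing to the worst case of (3).

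### 4.2. Bounded nonnegative weights

For $\lambda\ge0$, let $\xi^\lambda$ denote the exponentially tilted weights. They are independent, and $\xi_i^\lambda$ has density $e^{\lambda v}/M_i$ with respect to the distribution of $\xi_i$, where $M_i=\mathbb Ee^{\lambda\xi_i}$. Let $D^\lambda=\max_{x\in V_X}(\xi^\lambda)'x$.

Importance sampling would correct for this tilt with a likelihood ratio that involves all $n$ weights. The next bounds need no such correction.

**Proposition 5.** *Let $X$ be a 0-1 polytope, and let the weights be independent with values in $[0,b]$. For $\lambda,r\ge0$ and $s>0$,*

$$\Pr(D\ge s)\ge e^{-\lambda(s+b)}\Pr(D^\lambda\ge s),\tag{13}$$

$$\Pr(D\ge s+r)\,\Pr(D^\lambda\le s)\le e^{-\lambda r}.\tag{14}$$

*Proof.* For (13) we use a weighted version of the sprinkling coupling from percolation (Grimmett 1999, Chapter 2). Draw $\xi^\lambda$. Independently for each $i$, keep $\xi_i^\lambda$ with probability $e^{-\lambda\xi_i^\lambda}$, and otherwise replace it by a fresh copy of $\xi_i$. Conditioned on being kept, the value has the distribution of $\xi_i$. The resulting vector is therefore distributed as $\xi$.

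If $D^\lambda\ge s$, choose a minimal subset of the support of an optimal vertex whose tilted weight is at least $s$. Its tilted weight is at most $s+b$, so all its elements are kept with probability at least $e^{-\lambda(s+b)}$. In that case $D\ge s$, since the other weights are nonnegative.

For (14), let $S=\sum_i\xi_i$. Because the vertices are binary, both $D$ and $S-D=\min_{x\in V_X}\xi'(\mathbf 1-x)$ are nondecreasing in $\xi$. Nondecreasing functions of independent variables are nonnegatively correlated (Harris 1960), so

$$\mathbb Ee^{\lambda D}\;\mathbb Ee^{\lambda(S-D)}\le\mathbb Ee^{\lambda S}.$$

By the definition of the tilt, $\mathbb Ee^{\lambda(S-D)}/\mathbb Ee^{\lambda S}=\mathbb Ee^{-\lambda D^\lambda}$. Hence $\mathbb Ee^{\lambda D}\,\mathbb Ee^{-\lambda D^\lambda}\le1$. Applying Markov's inequality to each factor gives (14). □

Proposition 5 explains the ratio $1/2$. If $s>0$ is a median of $D^\lambda$, then

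$$\Pr(D\ge s)\ge\tfrac12e^{-\lambda(s+b)}\qquad\text{and}\qquad\Pr(D\ge2s+b)\le2e^{-\lambda(s+b)}.$$

Section 5.2 deals with large weights and with the constant factors in these probabilities. The following lemma lets us keep the confidence level exact despite sampling error.

**Lemma 3.** *If the weights are independent with values in $[0,t]$ and $u=\Pr(D\ge2t)$, then $\Pr(D\ge t)\ge u+u(1-u)/n$.*

*Proof.* Replace the weights one at a time by independent copies. With probability $u(1-u)$, the maximum is at least $2t$ at the start and below $2t$ at the end. Each replacement changes it by at most $t$, so it then lies in $[t,2t)$ after one of the $n$ replacements. Every intermediate vector is distributed as $\xi$. Thus $u(1-u)\le n\Pr(t\le D<2t)$. □

## 5. Implementation

Throughout this section, $k\ge3$ is an integer that controls the accuracy.

### 5.1. Normal weights

Here we assume real arithmetic and access to standard normal samples. One oracle call gives $\sigma^2=\max_{x\in X}d'x$. If $\sigma=0$, then $q=\max_{x\in X}c'x$, so assume $\sigma>0$. The Lagrangian dual of Atamtürk and Gómez (2017, Section 5.2), with multiplier $\beta/(2u)$, is

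$$Y:=\max_{x\in X}\big\{\xi'x+\beta\sqrt{d'x}\big\}=\inf_{u>0}\Lambda_\xi(u),\qquad\Lambda_\xi(u)=\frac{\beta u}2+\max_{x\in X}\Big(\xi+\frac\beta{2u}d\Big)'x.\tag{15}$$

**Algorithm 1** Value-at-risk for normal weights.

1. Draw $100k^2+1$ independent samples of $\xi$.
2. For each sample, compute $\hat Y=\min_{j=1,\dots,k}\Lambda_\xi(j\sigma/k)$.
3. Let $\hat U$ be the median of these values, and return $\hat U/(\sqrt2+1/k)$.

**Proposition 6.** *Under the assumptions of Proposition 4, and for $\alpha\ge3/4$, Algorithm 1 is a $(1/\sqrt2-2/k)$-approximation algorithm that makes $O(k^3)$ oracle calls.*

*Proof.* For every $x\in X$, the function $u+d'x/u$ is nondecreasing on $u\ge\sigma$. The infimum in (15) may therefore be restricted to $u\le\sigma$. Rounding $u$ up to a multiple of $\sigma/k$ increases $\Lambda_\xi(u)$ by at most $\tau\sigma$, where $\tau=\beta/(2k)$. Hence $Y\le\hat Y\le Y+\tau\sigma$.

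Write $\xi_i=c_i+\sqrt{d_i}Z_i$. Since $\sum_id_ix_i^2\le\sigma^2$ on $X$, the value $Y$ is a $\sigma$-Lipschitz function of $Z$. By (10), each of the events $Y\le U+\tau\sigma$ and $Y\ge U-\tau\sigma$ has probability at least $\Phi(\tau)$. As $\beta\ge2/3$, this is at least $1/2+1/(9k)$. By Hoeffding's inequality, the sample median of $Y$ is within $\tau\sigma$ of $U$, except with probability $2e^{-200/81}<1/4$.

In that case $|\hat U-U|\le\beta\sigma/k$. Moreover $\beta\sigma\le q$, because (2) is a lower bound on $q$ and $c'x\ge0$. By (3),

$$(1-1/k)\,q\le\hat U\le(\sqrt2+1/k)\,q,$$

which gives the stated ratio. □

### 5.2. Nonnegative weights

We now assume that $\delta\le1/2$ is rational and that each distribution is given as a finite list of nonnegative rational values with rational probabilities. Using $n$ oracle calls, delete the coordinates that vanish on $X$. Then $D\ge\max_i\xi_i$. We construct a test for a threshold $t>0$ such that

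$$\text{acceptance implies }q\ge t,\qquad\text{rejection implies }q<(2+3/k)\,t.\tag{16}$$

*Conditioning and rounding.* Compute $p_0=\Pr(\max_i\xi_i\ge t)$. If $p_0\ge\delta$, accept. Otherwise, condition on $\xi_i<t$ for all $i$, which preserves independence. Under this conditioning, define

$$\zeta_i=\lfloor kn\,\xi_i/t\rfloor,\qquad G=\max_{x\in V_X}\zeta'x,\qquad\bar\delta=\frac{\delta-p_0}{1-p_0}\in(0,1/2].$$

Then $\zeta_i\in\{0,\dots,kn-1\}$ and $G\le knD/t<G+n$. Since $p_0+(1-p_0)\bar\delta=\delta$, property (16) follows if

$$\text{acceptance implies }\Pr(G\ge kn)\ge\bar\delta,\qquad\text{rejection implies }\Pr\big(G\ge(2k+2)n\big)<\bar\delta.\tag{17}$$

*Patterns.* Call a value *large* if it exceeds $n$. A *pattern* $(I,v)$ consists of a set $I$ of at most $k$ coordinates and large integer values $v=(v_i)_{i\in I}$. We require that $I$ lie in the support of some vertex, which one oracle call checks, and that $\pi=\Pr(\zeta_I=v)$ be positive. The empty pattern is included. There are at most $K=(kn^2)^k$ patterns. For each one, put

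$$s=kn-\sum_{i\in I}v_i,\qquad G_I=\max\Big\{\sum_{i\notin I}\min\{\zeta_i,n\}\,x_i:\ x\in V_X,\ x_i=1\text{ for }i\in I\Big\}.$$

The variable $G_I$ is independent of $\zeta_I$. It is a maximum over a 0-1 polytope with independent weights in $[0,n]$, so Proposition 5 applies to it with $b=n$. We write $G_I^\lambda$ for its tilted version. One oracle call, with weight $n^2+1$ on each coordinate in $I$, evaluates either variable.

Let $\gamma=1/(9n)$ and $R=8(32K/\gamma)^{k+1}$. A pattern is *rare* if $\pi<R\bar\delta$, and *common* otherwise. Let $F$ be the event that $\zeta_I=v$ for some rare pattern $(I,v)$.

**Algorithm 2** Threshold test for nonnegative weights.

1. For each common pattern, choose $\lambda>0$ with $e^\lambda$ rational and $\pi/(8\bar\delta)\le e^{\lambda(k+1)n}\le\pi/(4\bar\delta)$. Estimate $\Pr(G_I^\lambda\ge s)$ to within $1/4$. If some estimate is at least $1/2$, accept.
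2. Estimate $p=\Pr\big(F\text{ and }G\ge(2k+2)n\big)$ to within $\gamma\bar\delta$. If the estimate is at least $(1-2\gamma)\bar\delta$, accept.
3. Otherwise, reject.

**Lemma 4.** *If all estimates have the stated accuracy, Algorithm 2 satisfies (17).*

*Proof.* Suppose that a pattern causes acceptance in Step 1, so that $\Pr(G_I^\lambda\ge s)\ge1/4$. The events $\zeta_I=v$ and $G_I\ge s$ together imply $G\ge kn$. If $s\le0$, then $\Pr(G\ge kn)\ge\pi\ge\bar\delta$. If $s>0$, then (13) and $s\le kn$ give

$$\Pr(G\ge kn)\ge\tfrac14\pi e^{-\lambda(k+1)n}\ge\bar\delta.$$

Suppose that the test accepts in Step 2. Then $\Pr(G\ge2kn)\ge(1-3\gamma)\bar\delta$. The function $u+u(1-u)/n$ is nondecreasing on $[0,1]$, and $\bar\delta\le1/2$. Lemma 3 therefore gives

$$\Pr(G\ge kn)\ge\Big(1-\frac1{3n}\Big)\Big(1+\frac1{2n}\Big)\bar\delta\ge\bar\delta.$$

Finally, suppose that the test rejects. Then $p<(1-\gamma)\bar\delta$. Every common pattern has $\Pr(G_I^\lambda<s)\ge1/4$, and in particular $s>0$. By (14) and the choice of $\lambda$, it satisfies

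$$\pi\Pr\big(G_I\ge s+(k+2)n\big)\le4\pi e^{-\lambda(k+2)n}\le32\,\bar\delta\,e^{-\lambda n}\le\gamma\bar\delta/K.\tag{18}$$

The last inequality uses $e^{\lambda(k+1)n}\ge R/8$.

Consider an outcome of positive probability outside $F$ with $G\ge(2k+2)n$, and let $x$ be an optimal vertex. If $x$ contained $k$ large values, they would form a pattern with $s<0$. That pattern could not be common, and it could not be rare because $F$ fails. Hence the large values in $x$ number fewer than $k$, and they form a common pattern $(I,v)$. All other values in $x$ are at most $n$, so

$$G_I\ge G-\sum_{i\in I}v_i\ge s+(k+2)n.$$

Summing (18) over the common patterns yields $\Pr(G\ge(2k+2)n)\le p+\gamma\bar\delta<\bar\delta$. □

**Proposition 7.** *Let $X$ be a 0-1 polytope, let the weights be independent and nonnegative with explicitly listed finite rational distributions, and let $\alpha\ge1/2$ be rational. There is a $(1/2-2/k)$-approximation algorithm for (1). Its running time and number of oracle calls are $(kn)^{O(k^2)}$ times a polynomial in the encoding length of $\alpha$ and the distributions.*

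*Proof.* In Step 1, bisection finds a suitable $e^\lambda$ of polynomial encoding length, and the estimate is obtained by direct sampling.

For Step 2 we use the union estimator of Karp et al. (1989). Let $\Pi\le KR\bar\delta$ be the sum of $\pi$ over the rare patterns. If there are none, then $p=0$. Otherwise, select a rare pattern with probability $\pi/\Pi$, and draw $\zeta$ conditioned on $\zeta_I=v$. If $G\ge(2k+2)n$, record $\Pi$ divided by the number of rare patterns that $\zeta$ matches; if not, record zero. The recorded value has mean $p$ and lies in $[0,KR\bar\delta]$. By Hoeffding's inequality,

$$O\big((KR/\gamma)^2\log(1/\eta)\big)=(kn)^{O(k^2)}\log(1/\eta)$$

samples give the required accuracy with failure probability at most $\eta$.

If all weights are zero, then $q=0$. Otherwise, let $v_{\min}$ and $v_{\max}$ be the smallest and largest positive values of the weights. Test the thresholds $t_j=(1+1/k)^jv_{\min}/3$ for $j=0,1,\dots$, up to the first that exceeds $nv_{\max}$. Their number is polynomial in $k$ and the encoding length. Choose $\eta$ so that all estimates are accurate with probability at least $3/4$. Return the largest accepted threshold, or zero if none is accepted.

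Assume that all estimates are accurate, so that (16) holds. If $q=0$, every threshold is rejected. If $q>0$, then $v_{\min}\le q\le nv_{\max}$, so the first threshold is accepted and the last is rejected. The output $t_j$ then satisfies

$$t_j\le q<(2+3/k)(1+1/k)\,t_j,$$

which gives the stated ratio. □

## 6. Conclusions

Linear optimization over a 0-1 polytope suffices to approximate the value-at-risk of the optimal value, at confidence levels far beyond the reach of simulation. With independent weights, the threshold ratio is $1/2$ for finite nonnegative distributions, and $1/\sqrt2$ for normal distributions with nonnegative mean at every vertex. In the normal case, the relaxation designed to find one risky vertex bounds the risk of the whole system once its means are replaced by samples.

Our lower bounds concern the oracle model only, and they do not exclude better ratios for specific polytopes such as paths or assignments. We have not tested the algorithms computationally. Algorithm 1 needs only a linear optimization routine and a normal sampler, whereas the exponent in Proposition 7 is too large for practical use. It remains open whether the ratio $1/2-\epsilon$ can be reached in time that is also polynomial in $1/\epsilon$.
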